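\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Robustness for Approximate Thiele Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  GreedyCC and GreedyPAV guarantee a $1-1/e$ fraction of the optimal
  score, but one added approval may replace all $k$ members of their
  committees. We ask how much more robust a rule with a score guarantee
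  can be. First, we prove that every resolute rule that guarantees a
  constant fraction of the optimal CC or PAV score on all elections,
  however large, has robustness level $\Omega(k)$. If up to $T$
  committees may tie, then the bound is $\Omega(k/(1+\log T))$. Second,
  for rules with unrestricted ties and running time, we find the
  asymptotically exact trade-off between robustness and score, for every
  Thiele score with nonincreasing weights. If the level $\ell$ tends to
  infinity and $\ell/k$ tends to $\gamma$, then the best approximation
  ratio tends to $(3+\gamma^2)/4$ for CC and to $(7+\gamma^2)/8$ for PAV.
  Finally, for each $\eps>0$ we give a rule with ties, constant
  robustness level, and ratio $1-1/e-\eps$, for which a winning committee
  can be maintained in polynomial time.
\end{abstract}

\section{Introduction}

We ask how robust an approval-based multiwinner rule can be if it has to
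choose committees with high scores. Our starting point is the result of
Faliszewski, Gawron, and Kusek~\cite{fgk} that under GreedyCC, GreedyPAV,
and Phragm\'en's sequential rule, a single added approval can replace the
whole committee.

The robustness level of a rule~\cite{bfknst,gf} is the number of committee
members that one added or removed approval may force us to replace.
Approval voting (AV) has level~$1$, but it may fill the committee with
candidates who all appeal to the same voters. The Chamberlin--Courant rule
(CC) and proportional approval voting (PAV) avoid this by maximizing
concave scores, and their levels equal the committee size~$k$~\cite{gf}.
Their greedy variants settle for a $1-1/e$ fraction of the optimal score,
yet they gain no robustness in return. These results concern particular
rules, so they leave three questions:
\begin{enumerate}
\item Can some other resolute rule combine a comparable score guarantee
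  with a low robustness level?
\item Do ties help? For GreedyCC, reporting the outcomes of all ways of
  breaking ties does not~\cite{fgk}, but other rules might make better use
  of them.
\item If they do help, can we benefit from this in polynomial time?
\end{enumerate}

\paragraph{Our Contribution.}
The first answer is negative. A resolute rule that always achieves a $\rho$
fraction of the optimal CC score has robustness level at least
$\rho^2k/16$, irrespective of its running time. Linear bounds also hold for
PAV and for Phragm\'en's load objective. In fact, for every Thiele score
with nonincreasing weights, no resolute rule with level $o(k)$ has an
asymptotically better guarantee than AV (Theorem~\ref{thm:resolute} and its
corollaries). Allowing $T$ tied committees lowers our bound for CC and PAV
only by a factor of $O(1+\log T)$ (Theorem~\ref{thm:few}). For arbitrary
rules, these proofs need extremely large elections.

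With unrestricted ties the answer changes. For each of these scores we
determine the best ratio, as $k \to \infty$, at every level that grows
with~$k$ (Theorem~\ref{thm:tradeoff}). In particular, a constant level
suffices to come within any fixed $\eps$ of $3/4$ for CC and of $7/8$ for
PAV, whereas exceeding these values by $\eps$ requires level $\Omega(k)$.
The rule behind this result uses exhaustive search. We also give one that
has constant level, nearly matches the greedy guarantee, and lets us
maintain a winner in polynomial time (Theorem~\ref{thm:poly}).

\paragraph{Related Work.}
A combined account of the results on particular rules appears
in~\cite{fgk26}. Kehne, Schmidt-Kraepelin, and Sornat~\cite{kss} obtain
stable proportional rules by randomizing. Our rules are deterministic.

For resolute rules, the robustness level is a form of worst-case
sensitivity, and maximizing the CC score is the maximum coverage problem.
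The closest lower bound that we know is due to Yoshida and
Zhang~\cite{yz26}: for some small constant $\eps>0$, every
$(1-\eps)$-approximation has sensitivity $\Omega(k)$ under deletion of a
whole voter. We obtain a linear bound for every constant ratio and for a
single approval. Unlike theirs, our bound does not cover randomized
algorithms. The idea of removing the dependence on names by Ramsey's
theorem and then shifting the input has been used for
matchings~\cite{yzhou} and for task assignment~\cite{bkptw}. Chains similar
to ours appear in distributed computing~\cite{lw}.

Robust rules with ties correspond to dynamic algorithms with bounded
recourse. In the model where whole candidates arrive one by one,
deterministic algorithms with constant recourse cannot beat
$1/2$~\cite{dflnz}. Balkanski et al.~\cite{bdflnsz} show that the threshold
becomes $3/4$ if all the arrivals are known in advance. The negative half
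of Theorem~\ref{thm:tradeoff} extends their rows-to-columns argument, whose
grid election also appears in~\cite{gf}, to all Thiele scores and all
levels. The positive half needs no knowledge of the future. It uses two
known ideas, namely periodic recomputation with gradual
transitions~\cite{ss,dflnsz} and rounding of a fractional
path~\cite{bdflnsz}. Its new ingredients are a comparison of binomial
mixtures and a lemma that transfers guarantees between nearby elections.

\section{Preliminaries}

We write $[t]$ for $\{1,\ldots,t\}$ and $\Bin(n,t)$ for a binomial random
variable. Different binomial variables in one expression are independent.
If $\psi$ is concave, then it lies above its chords, and so
\begin{equation}\label{eq:chord}
  \Ex\,\psi(\Bin(n,t)) \geq (1-t)\psi(0)+t\psi(n).
\end{equation}
We use two classic results. Ramsey's theorem says that for all $p \leq p'$
and each finite set of colors, if $N$ is large enough, then for every
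coloring of the $p$-subsets of $[N]$ there is a $p'$-subset whose
$p$-subsets all have the same color. McDiarmid's inequality says that if
each of $n$ independent variables can change a function by at most $c$,
then the function exceeds its mean by $a$ or more with probability at most
$\exp(-2a^2/(nc^2))$, and likewise for falling below the mean.

\subsection{Approval Elections and Thiele Scores}

In an election $E=(C,V)$, each voter $v \in V$ approves a set $A(v)$ of
candidates from~$C$. Given $E$ and $k$, a rule $\calR$ returns a nonempty
family of winning committees of size~$k$. It is \emph{resolute} if this
family always has one member.

Throughout, $\lambda$ is a nonincreasing function from the positive
integers to $[0,1]$, with $\lambda(1)=1$. We let
$\varphi(u)=\lambda(1)+\cdots+\lambda(u)$ and extend $\varphi$ linearly
between integers, so that it is concave. The Thiele score of a set
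$W \subseteq C$ is
\[
  \textstyle \score_E(W)=\sum_{v\in V}\varphi(|A(v)\cap W|).
\]
We get AV for $\lambda(i)=1$, PAV for $\lambda(i)=1/i$, and CC for
$\lambda(2)=0$. Let $\opt_s(E)$ be the highest score of a set of at most
$s$ candidates, and let $\opt(E)=\opt_k(E)$. The \emph{regret} of $W$ is
$\reg_E(W)=\opt(E)-\score_E(W)$. A rule has \emph{ratio} $\rho$ if each
winning committee of each election $E$ has score at least
$\rho\cdot\opt(E)$.

Thiele scores are monotone and submodular. Hence
$\opt_s(E)\geq (s/s')\,\opt_{s'}(E)$ for $s \leq s'$. Further, adding to
any set $W$ a uniformly random member of an optimal committee increases the
score by at least $\reg_E(W)/k$ in expectation, and so does the greedy
choice~\cite{nwf}.

\subsection{Robustness Levels}

Fix $k$ and a positive integer $\ell$. Following~\cite{gf,fgk}, we consider
elections with at least $2k$ candidates. The \textsc{Add}-robustness level
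of $\calR$ is at most $\ell$ if, whenever $E'$ results from $E$ by adding
one approval, for each $W\in\calR(E,k)$ there is a $W'\in\calR(E',k)$ with
$|W\setminus W'|\leq \ell$. The \textsc{Remove}-robustness level is defined
in the same way. By ``level at most $\ell$'' we mean that both levels are
at most~$\ell$. For resolute rules the two
coincide~\cite[Proposition~1]{fgk}.

The \emph{distance} between two elections with the same candidates and
voters is the number of approvals in which they differ. If this distance is
$D$ and the level is at most $\ell$, then each winner $W$ of one election
has a winner $W'$ of the other with $|W\setminus W'|\leq D\ell$.

\section{Robustness Level: Resolute Rules}

In this section we arrange the candidates in a row, so that neighbors have
almost the same supporters. A good committee has to be spread along the
row. However, a few operations shift the row by one position, and a robust
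resolute rule can cope with this only by choosing long stretches of
neighbors.

Fix integers $p\geq d\geq 2$, candidates $c_1,\ldots,c_N$, and voters
$v_1,\ldots,v_N$. For a set $X=\{x_1<\cdots<x_p\}\subseteq[N]$, the
\emph{chain on $X$} consists of the following approvals: for each
$i\in[p-d+1]$, candidate $c_{x_i}$, who is said to be at position $i$, is
approved by the $d$ voters $v_{x_i},v_{x_{i+1}},\ldots,v_{x_{i+d-1}}$. The
\emph{pattern} of a committee on $X$ is the set of positions that its
members occupy. A \emph{run} of a pattern is a maximal interval in it.

\begin{lemma}\label{lem:chain}
  Let $I\subseteq[p-d+1]$ have $r$ runs.
  \begin{enumerate}
  \item[(a)] At most $|I|+(d-1)r$ voters approve some candidate with a
    position in $I$.
  \item[(b)] Let $x_1<\cdots<x_{p+1}$, $X=\{x_1,\ldots,x_p\}$, and
    $X'=\{x_2,\ldots,x_{p+1}\}$. The chains on $X$ and $X'$ differ in $2d$
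    approvals. If $W$ has pattern $I$ on $X$ and $W'$ has pattern $I$ on
    $X'$, then each of $W\setminus W'$ and $W'\setminus W$ contains at
    least $r-1$ of the candidates $c_{x_1},\ldots,c_{x_{p+1}}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  A run of length $t$ has $t+d-1$ supporters, which gives (a). The two
  chains in (b) differ only in the approvals for $c_{x_1}$ and
  $c_{x_{p-d+2}}$. If a run starts at $i\geq 2$, then $c_{x_i}$ is in $W$,
  but its position on $X'$ is $i-1\notin I$, so it is not in $W'$.
  Similarly, if a run ends at $i\leq p-d$, then
  $c_{x_{i+1}}\in W'\setminus W$.
\end{proof}

\begin{lemma}\label{lem:runs}
  Let $\calR$ be resolute, with level at most $\ell$ for committee size
  $k$. For each $d\geq2$ there is an election whose approvals form a single
  chain with $p=dk$, and in which the pattern of the winning committee has
  at most $2d\ell+1$ runs.
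\end{lemma}
\begin{proof}
  We color each $p$-subset $X$ of $[N]$ with the pattern of the committee
  that wins when the approvals are exactly the chain on $X$. The number of
  colors does not depend on $N$. So, for large $N$, Ramsey's theorem gives
  sets $X$ and $X'$ as in Lemma~\ref{lem:chain}(b) that have the same
  color. The two winners differ in at most $2d\ell$ members, and hence
  $r-1\leq 2d\ell$.
\end{proof}

For all $j,u\geq 1$ we have $\varphi(u)\leq\varphi(j)+\lambda(j+1)u$. Thus,
if each candidate has at most $d$ approvals and $z$ voters approve some
member of a committee $W$, then
\begin{equation}\label{eq:cover}
  \score_E(W)\leq \varphi(j)\,z+\lambda(j+1)\,dk.
\end{equation}

\begin{theorem}\label{thm:resolute}
  If a resolute rule has level at most $\ell$ and ratio $\rho$ for
  committee size $k$, then for each integer $j\geq 1$ it holds that
  $\rho\leq\lambda(j+1)+4\varphi(j)\sqrt{\ell/k}$.
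\end{theorem}
\begin{proof}
  We may assume that $\ell<k/16$, as otherwise the bound is trivial. We
  apply Lemma~\ref{lem:runs} with $d=\lceil\sqrt{k/(2\ell)}\,\rceil$. The
  candidates at positions $1,d+1,\ldots,(k-1)d+1$ have disjoint sets of
  supporters, so the optimal score is $dk$. By Lemma~\ref{lem:chain}(a),
  the winner has $z\leq k+(d-1)(2d\ell+1)$ supporters. Hence
  \[
    \frac{z}{dk}\leq\frac1d+\frac{2(d-1)\ell}{k}+\frac1k
    \leq(2\sqrt2+1)\sqrt{\ell/k},
  \]
  and the claim follows from~\eqref{eq:cover}.
\end{proof}

\begin{corollary}\label{cor:resolute}
  Consider a resolute rule with level at most $\ell$ and ratio $\rho>0$.
  For CC we have $\ell\geq\rho^2k/16$, and for PAV we have
  $\ell\geq\rho^2k/(8\varphi(\lceil2/\rho\rceil))^2$. For each $\lambda$,
  if $\ell=o(k)$, then the best ratio of such a rule tends to
  $\lambda_\infty=\lim_{i}\lambda(i)$, a ratio that AV already guarantees.
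\end{corollary}
\begin{proof}
  We use Theorem~\ref{thm:resolute} with $j=1$, with
  $j=\lceil2/\rho\rceil$, and with arbitrarily large constant $j$,
  respectively. AV with a fixed tie-breaking order has level~$1$. It has
  ratio $\lambda_\infty$ because $\lambda_\infty u\leq\varphi(u)\leq u$.
\end{proof}

So a resolute rule with the guarantee of GreedyCC has level above $k/41$.
The same elections work for the objective behind Phragm\'en's rule. Let
each committee member split a unit of load among its supporters. The
\emph{load} of the committee is the smallest achievable maximum load of a
voter, and is infinite if some member has no supporters.

\begin{corollary}
  If a resolute rule has level at most $\ell$ and the load of its committee
  is always at most $\alpha$ times the smallest possible one, then
  $\ell\geq k/(2\lceil2\alpha\rceil^2)$.
\end{corollary}
\begin{proof}
  We apply Lemma~\ref{lem:runs} with $d=\lceil2\alpha\rceil$. Some
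  committee has load $1/d$, so the winner has load at most $1/2$, and all
  its members are in the chain. A run of length $t$ forces load at least
  $t/(t+d-1)$, so $t\leq d-1$. Thus
  $k\leq(d-1)(2d\ell+1)\leq2d^2\ell$.
\end{proof}

The number $N$ that comes from Ramsey's theorem is enormous. It is needed
only for rules that exploit the names of the candidates and voters. If the
winning pattern depends only on their relative order within the chain, then
$N=dk+1$ suffices.

By shifting many chains independently, we extend the result to rules with
few ties (the proof is in the appendix).

\begin{theorem}\label{thm:few}
  Suppose that, for committee size $k$, a rule has level at most $\ell$,
  never returns more than $T$ committees, and has ratio at least
  $\lambda(j+1)+5\delta\varphi(j)$ for some integer $j\geq1$ and some
  $\delta>0$. Then $\ell\,(1+\ln T)\geq\delta^4k/136$.
\end{theorem}

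\section{Robustness Level: Rules with Ties}

A rule with many ties can move from one good committee to another over many
operations. What limits it is the quality of the mixed committees that it
passes on the way. To measure this quality, for $j\geq1$ and
$t,\gamma\in[0,1]$ we define
\[
  Y_j(t)=\Bin(j,t)+\Bin(j,1-t),\qquad
  b_j(t)=\frac{\Ex\,\varphi(Y_j(t))}{\varphi(j)},\qquad
  \beta(\gamma)=\inf_{j\geq1}\,b_j\Big(\frac{1-\gamma}{2}\Big).
\]

\begin{theorem}\label{thm:tradeoff}
  Let $\ell=\ell(k)$ satisfy $\ell\to\infty$ and
  $\ell/k\to\gamma\in[0,1]$. The best ratio of a (not necessarily resolute)
  rule with level at most $\ell$ for committee size $k$ tends to
  $\beta(\gamma)$. This value is $(3+\gamma^2)/4$ for CC and
  $(7+\gamma^2)/8$ for PAV. Moreover, for each $\eps>0$ some rule has ratio
  $\beta(0)-\eps$ for all $k$, and level bounded by a constant that depends
  only on $\eps$.
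\end{theorem}

We first show that voters who like two committees equally are the ones who
suffer most when these committees are mixed.

\begin{lemma}\label{lem:mix}
  \begin{enumerate}
  \item[(a)] The value $b_j(t)$ is a nondecreasing function of $|t-1/2|$,
    and $b_j(t)\geq\max(t,1-t)$.
  \item[(b)] If $|t-1/2|\geq\gamma/2$, then for all integers $a,b,c\geq0$,
    \[
      \Ex\,\varphi\big(c+\Bin(a,1-t)+\Bin(b,t)\big)\geq
      \beta(\gamma)\big((1-t)\varphi(a+c)+t\varphi(b+c)\big).
    \]
  \item[(c)] We have $\beta(\gamma)=(3+\gamma^2)/4$ for CC and
    $\beta(\gamma)=(7+\gamma^2)/8$ for PAV.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $q=t(1-t)$ and $Y_j=Y_j(t)$, with $Y_0=0$. Then $Y_j$ is a sum of $j$
  independent variables, each equal to $0$, $1$, and $2$ with probabilities
  $q$, $1-2q$, and $q$. By concavity, increasing $q$ for one summand cannot
  increase $\Ex\,\varphi(Y_j)$. Together with~\eqref{eq:chord}, this
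  gives~(a).

  For (b), by symmetry we assume that $a\leq b$. The argument of $\varphi$
  is distributed as $c+Y_a+\Bin(b-a,t)$. By~\eqref{eq:chord}, the left-hand
  side is at least
  \[
    (1-t)\,\Ex\,\varphi(Y_a+c)+t\,\Ex\,\varphi(Y_a+c+b-a).
  \]
  For each $n\geq0$, the variable $Y_{a+n}$ is the sum of $Y_a$ and an
  independent variable with mean $n$. So Jensen's inequality and (a) give
  $\Ex\,\varphi(Y_a+n)\geq\Ex\,\varphi(Y_{a+n})\geq\beta(\gamma)\varphi(a+n)$,
  and (b) follows.

  For (c), take $q=(1-\gamma^2)/4$. For CC we have $b_j=1-q^j$, which is
  smallest for $j=1$. For PAV we have $b_1=1-q/2$. Further,
  $\varphi(u)=\int_0^1\frac{1-z^u}{1-z}\,dz$ and $\Ex\,z^{Y_j}=g^j$, where
  $g=z+q(1-z)^2\leq(\frac{1+z}{2})^2$. As $g^j-z^j\leq j(g-z)g^{j-1}$, we
  obtain
  \[
    \varphi(j)-\Ex\,\varphi(Y_j)
    \leq jq\int_0^1(1-z)\Big(\frac{1+z}{2}\Big)^{2j-2}dz
    \leq4jq\int_0^1(1-y)y^{2j-2}\,dy=\frac{2q}{2j-1}.
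  \]
  For $j\geq2$ this is at most $2q/3\leq(q/2)\varphi(j)$, so $b_j\geq b_1$.
\end{proof}

\paragraph{The Barrier.}
The negative half of the theorem holds even if only one of the two
robustness levels is bounded.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}, negative half]
  Fix $j$ and $\eps>0$, let $b=b_j(\frac{1-\gamma}{2})$, and suppose that
  ratio $b+2\eps$ is achievable for infinitely many $k$. We take two
  disjoint sets $C_1$ and $C_2$, of $k$ candidates each, and let
  $M=\binom kj^2$. The voters are as follows:
  \begin{enumerate}
  \item For each pair of $j$-subsets $S_1\subseteq C_1$ and
    $S_2\subseteq C_2$, there is a voter who initially approves $S_1$.
  \item There are $kM$ extra voters, who initially approve no one.
  \end{enumerate}
  We form a sequence of elections by adding approvals one at a time. First,
  each voter from the first group gets the approvals for $S_2$. Then each
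  extra voter gets one approval, for the members of $C_2$ taken in cyclic
  order.

  Consider an election from the sequence in which $y$ extra voters approve
  someone. One of $C_1$ and $C_2$ has score $M\varphi(j)+y$. Let $W$ be a
  committee and let $x=|W\cap C_1|/k$. For fixed $j$, sampling $j$
  candidates with and without replacement differ by $o(1)$ in total
  variation, so
  \[
    \score(W)\leq M\varphi(j)\,(b_j(x)+o(1))+(1-x)y+k.
  \]
  As $1-x\leq b_j(x)$ and $k=o(M)$, committee $W$ achieves at most a
  $b_j(x)+o(1)$ fraction of the optimum, uniformly in $x$ and $y$. By
  continuity and Lemma~\ref{lem:mix}(a), there is a constant $\delta>0$
  such that $b_j(x)\leq b+\eps$ whenever $|x-1/2|\leq\gamma/2+\delta$. For
  large $k$, no winner of any of our elections has $x$ in this band.

  In the first election, a committee with $x\leq1/2$ achieves a fraction of
  at most $\Ex\,\varphi(\Bin(j,\frac12))/\varphi(j)+o(1)\leq b+o(1)$. In
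  the last one, where $y=kM$, a committee with $x\geq1/2$ achieves at most
  $1/2+o(1)\leq b+o(1)$. So the winners of the first election lie above the
  band, and those of the last one lie below it. We now follow winners along
  the sequence, forward using the \textsc{Add} level or backward using the
  \textsc{Remove} level. Some step crosses the band and so replaces more
  than $(\gamma+2\delta)k$ members. This contradicts $\ell/k\to\gamma$.
\end{proof}

\paragraph{Transferring Guarantees.}
For the positive half, we fix $\eps\in(0,1/20)$, assume that $k$ is
sufficiently large, and let
\[
  h=\lfloor\eps k\rfloor,\qquad \tau=\lfloor\eps h/4\rfloor,\qquad
  s=k-6h,\qquad Q=\lceil2/\eps\rceil.
\]
Our rule will rely on committees computed up to $2\tau$ operations earlier.
The difficulty is that the optimal score may be much smaller than $\tau$,
in which case these operations can change it drastically. We handle this by
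reserving $h$ seats that follow the votes immediately.

Fix orders of the voters and of the candidates. A \emph{slot} is a pair
$(v,i)$ with $1\leq i\leq|A(v)|$, and its worth is $\lambda(i)$. We sort
the slots by $i$, breaking ties by $v$, and \emph{take} the first $h$ of
them (or all, if there are fewer). For each taken slot $(v,i)$, we put the
$i$-th candidate approved by $v$ in the set $Z(E)$. Thus $|Z(E)|\leq h$.

\begin{lemma}\label{lem:transfer}
  One operation brings at most one new candidate into $Z(E)$. Further, let
  $\calB$ be a set of elections at pairwise distances at most $2\tau$, and
  let $P=\min_{E\in\calB}\opt(E)$. For all $E,E'\in\calB$ and
  $W\subseteq C$ we have:
  \begin{enumerate}
  \item[(a)] $\reg_{E'}(W\cup Z(E'))\leq\reg_E(W)+5\eps P$,
  \item[(b)] $\opt(E)-\opt_s(E)\leq10\eps P$,
  \item[(c)] $\reg_E(Z(E))\leq(1+5\eps)P$.
  \end{enumerate}
\end{lemma}
\begin{proof}
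  Suppose that $v$ gets an approval for $c$. If the new slot is taken, then
  all the other slots of $v$ are taken both before and after the operation.
  So $v$ now also contributes $c$, and at most one other voter loses his or
  her last taken slot. Otherwise, the taken slots stay the same, and $c$
  may displace one of the candidates contributed by $v$. In both cases at
  most one candidate enters $Z$ and at most one leaves it. Removing an
  approval reverses this process, so the first claim holds.

  Let $E^*\in\calB$ have $\opt(E^*)=P$. We define the \emph{deficit} of $W$
  as
  \[
    \df_E(W)=\score_E(C)-\score_E(W)
    =\sum_{v\in V}\ \sum_{i=|A(v)\cap W|+1}^{|A(v)|}\lambda(i).
  \]
  We claim that for all $E,E'\in\calB$,
  \begin{equation}\label{eq:deficit}
    \df_{E'}(W\cup Z(E'))\leq\df_E(W)+\eps P.
  \end{equation}
  Let $\theta$ be the worth of the $h$-th slot of $E'$, or $0$ if there is
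  no such slot. Let $\df^{\,\theta}$ be defined like $\df$, but with
  $\min(\lambda(i),\theta)$ in place of $\lambda(i)$. An operation affects
  one inner sum, whose range either gains or loses its last index, or
  shifts by one. So it changes $\df^{\,\theta}(W)$ by at most $\theta$.
  Each term of $\df_{E'}(W\cup Z(E'))$ is the worth of a slot that is not
  taken, and hence is at most $\theta$. It follows that
  \[
    \df_{E'}(W\cup Z(E'))\leq\df^{\,\theta}_{E'}(W)
    \leq\df^{\,\theta}_E(W)+2\tau\theta\leq\df_E(W)+2\tau\theta.
  \]
  If $\theta>0$, then $E'$ has $h$ taken slots, each worth at least
  $\theta$. At least $h-2\tau\geq h/2$ of them also exist in $E^*$, and
  these form an initial segment of each voter's slots. Choosing for each
  such slot $(v,i)$ the $i$-th candidate that $v$ approves in $E^*$, we see
  that $P\geq\theta h/2$. So $2\tau\theta\leq\eps P$, which
  proves~\eqref{eq:deficit}.

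  Let $D_i(E)$ be the smallest deficit of a set of at most $i$ candidates,
  so that $\reg_E(W)=\df_E(W)-D_k(E)$. For $h\leq i\leq k$,
  inequality~\eqref{eq:deficit} and submodularity give
  \begin{align*}
    D_k(E)&\geq D_{k+h}(E^*)-\eps P\geq D_k(E^*)-2\eps P,\\
    D_i(E)&\leq D_{i-h}(E^*)+\eps P\leq D_k(E^*)+\big(\tfrac{k-i}{k}+2\eps\big)P.
  \end{align*}
  For $i=k$ we get $|D_k(E)-D_k(E')|\leq4\eps P$, which together
  with~\eqref{eq:deficit} gives (a). For $i=s$ we get (b). Finally, (c) is
  (a) applied to the empty set, whose regret in $E^*$ is $P$.
\end{proof}

We write $H(E)$ for $Z(E)$ extended with $h$ greedily chosen candidates.
Their gains are nonincreasing and sum to at most $\reg_E(Z(E))$. Hence
$|H(E)|\leq2h$, and
\begin{equation}\label{eq:small}
  \text{adding a candidate to a superset of $H(E)$ gains at most }
  \reg_E(Z(E))/h.
\end{equation}

\paragraph{Forming the Rule.}
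Assume that $\ell\geq1+8/\eps^2$. A \emph{route} is a sequence of at most
$2Q+4$ sets, each of size at most $k-h$, such that:
\begin{enumerate}
\item Every two consecutive sets $X,X'$ satisfy $|X\cup X'|\leq k-h$ or
  $|X'\setminus X|\leq\ell-1$.
\item The values $|X'\setminus X|$, over all such pairs, sum to at most
  $k$.
\end{enumerate}
We traverse a route by adding the members of $X'\setminus X$ in batches of
at most $\ell-1$, and dropping $X\setminus X'$ together with the last
batch. This takes at most $2Q+3+k/(\ell-1)\leq\tau$ steps. Each
intermediate set has size at most $k-h$ and contains some set of the route.

Consider a process that starts at any election, with some initial set, and
receives any sequence of operations. It divides them into \emph{phases} of
$\tau$ operations. At the start of a phase it plans a route that begins
with its current set. After each operation it makes one step along this
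route, or stays at its end. We say that a committee wins in $E$ if it
contains $X\cup Z(E)$ for some set $X$ that the process can hold when the
current election is $E$.

For a given phase, let $E_0$ be the election at its start, and let $E^-$ be
the election at the start of the previous phase ($E^-=E_0$ for the first
one). Let $\calB$ consist of all elections within distance $\tau$ of $E_0$,
and let $E^*\in\calB$ have the smallest optimal score, $P$. Note that
$\calB$ contains $E^-$ and all the elections of the phase.

\begin{lemma}\label{lem:rule}
  The rule defined above has level at most $\ell$. Suppose that in every
  phase, each set $X$ of the route satisfies $\reg_F(X)\leq(1-\rho)P$ for
  some $F\in\calB$. Then the rule has ratio $\rho-5\eps$.
\end{lemma}
\begin{proof}
  Each election has a winner, because the process may start there. Let
  $W\supseteq X\cup Z(E)$ be a winner, and let an operation take the
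  process from $(E,X)$ to $(E',X')$. The set $X'\cup Z(E')$ has at most $k$
  members, and at most $(\ell-1)+1$ of them lie outside $W$. Swapping these
  in gives a winner of $E'$. By Lemma~\ref{lem:transfer}(a), the regret of
  $W$ in $E$ is at most $(1-\rho+5\eps)P\leq(1-\rho+5\eps)\,\opt(E)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}, positive half]
  For each election we fix a highest-scoring set of exactly $s$ candidates.
  Let $O^-$ and $O$ be these sets for $E^-$ and $E_0$. The phase starts
  with $O^-$ and will end with $O$. By Lemma~\ref{lem:transfer}(b), both
  have regret at most $10\eps P$ in their own elections. Let $H=H(E^*)$. By
  Lemma~\ref{lem:transfer}(a), both $H\cup O^-$ and $H\cup O$ have score at
  least $(1-15\eps)P$ in $E^*$.

  We give each candidate $c$ that belongs to exactly one of $O^-$ and $O$
  an independent, uniformly random time $\xi_c\in(0,1)$, and we let
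  \[
    X(t)=H\cup(O^-\cap O)\cup\{c\in O^-\setminus O:\xi_c>t\}
    \cup\{c\in O\setminus O^-:\xi_c\leq t\}.
  \]
  The \emph{grid} consists of the points $t_i=\frac iQ\cdot\frac{1-\gamma}2$
  and $1-t_i$, for $i=0,\ldots,Q$. Consecutive grid points are at most
  $\eps/4$ apart, except for a middle gap of length $\gamma$. Applying
  Lemma~\ref{lem:mix}(b) to each voter, for every grid point $t$ we get
  \[
    \Ex\,\score_{E^*}(X(t))\geq\beta(\gamma)(1-15\eps)P.
  \]
  Also, $\Ex|X(t)|\leq2h+s$, and $\Ex|X(t')\setminus X(t)|\leq(t'-t)s$ for
  $t<t'$. There are at most $2k$ random times. Each of them affects these
  sizes by at most $1$ and, by~\eqref{eq:small}, the score by at most
  $P/h$. The size of the grid does not depend on $k$. So, by McDiarmid's
  inequality, for large $k$ we can fix the times so that:
  \begin{enumerate}
  \item For each grid point $t$, we have
    $\score_{E^*}(X(t))\geq(\beta(\gamma)-16\eps)P$ and $|X(t)|\leq k-3h$.
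  \item For consecutive grid points $t<t'$, other than those around the
    middle gap, we have $|X(t')\setminus X(t)|\leq2h$.
  \item If $\gamma>0$, then across the middle gap we have
    $|X(t')\setminus X(t)|\leq\gamma(s+h)$. This is at most $\ell-1$
    because $\ell/k\to\gamma$.
  \end{enumerate}
  Then $O^-$, followed by the sets $X(t)$ in the order of the grid,
  followed by $O$, is a route. It satisfies the assumption of
  Lemma~\ref{lem:rule} with $\rho=\beta(\gamma)-16\eps$. We obtain ratio
  $\beta(\gamma)-21\eps$, where $\eps$ is arbitrarily small.

  For $\gamma=0$ we only needed $\ell\geq1+8/\eps^2$ and $k\geq k_0$, where
  $k_0$ depends only on $\eps$. For smaller $k$ we return the optimal
  committees, and then the level is below $k_0$. This proves the last claim
  of the theorem.
\end{proof}

\section{Robustness Level: Polynomial-Time Rules}

Unless $\mathrm{P}=\mathrm{NP}$, the ratios $3/4$ and $7/8$ are out of
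reach in polynomial time~\cite{feige,dmms}. However, we can come
arbitrarily close to the greedy guarantee, which for CC is the best
possible one.

\begin{theorem}\label{thm:poly}
  Let $\lambda$ be rational-valued and polynomial-time computable. For each
  $\eps>0$ there are a constant $\ell$ and a (non-resolute) rule with level
  at most $\ell$ and ratio $1-1/e-\eps$, for all $k$. There is an algorithm
  that finds a winning committee of this rule and, using some stored
  information, keeps it winning under any sequence of operations. It takes
  polynomial time and replaces at most $\ell$ members per operation.
\end{theorem}

The idea is to choose new candidates that are nearly greedy with respect to
several prefixes of the old committee at once. Multiobjective greedy
algorithms are well studied~\cite{udwani}. We need a guarantee after every
step, and we derive it with a potential in the style of
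Blackwell~\cite{blackwell}. We keep the parameters from the previous
section.

\begin{lemma}\label{lem:multi}
  Let $R=\reg_E(Z(E))$ and let $\mathcal K$ be a family of at most $Q+2$
  supersets of $H(E)$, each of size at most $k$. In polynomial time we can
  find candidates $g_1,\ldots,g_s$ (possibly with repetitions) such that
  for all $K\in\mathcal K$ and $0\leq n\leq s$,
  \[
    \reg_E(K\cup\{g_1,\ldots,g_n\})\leq(1-1/k)^n\,\reg_E(K)+3\eps R.
  \]
\end{lemma}
\begin{proof}
  We write $f$ for $\score_E$ and $Z$ for $Z(E)$. Given a guess $U$ of
  $\opt(E)$, let
  \[
    \gap_K(n)=U-f(K\cup\{g_1,\ldots,g_n\})-(1-1/k)^n(U-f(K)).
  \]
  Initially all the gaps are zero. We choose each $g_{n+1}$ so as to
  minimize $\Psi=\sum_K\max(\gap_K(n+1),0)^2$.

  Suppose that $f(Z)\leq U\leq\opt(E)$. The change of $\gap_K$ in this step
  is $\Delta_K=\frac1k(1-1/k)^n(U-f(K))$ minus the gain from $g_{n+1}$.
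  By~\eqref{eq:small}, $|\Delta_K|\leq2R/h$. If $g_{n+1}$ were a random
  member of an optimal committee, then we would have
  $\Ex\,\Delta_K\leq-\gap_K(n)/k$ for each $K$. Since
  \[
    \max(x+\Delta,0)^2\leq\max(x,0)^2+2\Delta\max(x,0)+\Delta^2,
  \]
  the best choice increases $\Psi$ by at most $(Q+2)(2R/h)^2$. For large
  $k$, this keeps $\Psi\leq\eps^2R^2$, so all the gaps are at most
  $\eps R$.

  To find a guess, we compute the total gain $R'$ from adding $k-h$
  candidates to $Z$ greedily. We have $R/2\leq R'\leq R$. We try
  $U=f(Z)+i\eps R'$ for $i=0,\ldots,Q$, and keep the largest guess for
  which all the gaps are at most $2\eps R'$. The largest guess not
  exceeding $\opt(E)$ passes this test, so the kept one is at least
  $\opt(E)-\eps R$. Substituting this in the definition of the gaps gives
  the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
  For $k$ below a constant we use exhaustive search. Otherwise, we use the
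  process from the previous section with $\ell=\lceil1+8/\eps^2\rceil$, but
  with different routes. Let $w=\lfloor s/Q\rfloor\leq h$ and
  $\mu=(1-1/k)^w$.

  At the start of a phase we compute $H=H(E_0)$ and apply
  Lemma~\ref{lem:multi} to $E_0$. We let $G_i=\{g_1,\ldots,g_{iw}\}$ for
  $i=0,\ldots,Q$. The family $\mathcal K$ consists of $H$ and the sets
  $K_i=H\cup H^-\cup G^-_i$, where $H^-$ and $G^-_i$ come from the previous
  phase. (Before the first phase, we obtain them by one run with
  $\mathcal K=\{H\}$.) The route is
  \[
    H^-\cup G^-_Q,\quad K_Q\cup G_0,\quad K_{Q-1}\cup G_1,\quad\ldots,\quad
    K_0\cup G_Q,\quad H\cup G_Q.
  \]
  It is valid, because the union of two consecutive sets has at most
  $4h+s+w\leq k-h$ members, and at most $2h+s$ candidates are added in
  total.

  By Lemma~\ref{lem:multi} for $K=H$, and by Lemma~\ref{lem:transfer}(c),
  \[
    \reg_{E_0}(H\cup G_i)\leq(\mu^i+3\eps)(1+5\eps)P\leq(\mu^i+9\eps)P.
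  \]
  As $E^-\in\calB$, the same bound, with the same $P$, holds for
  $\reg_{E^-}(H^-\cup G^-_i)$. Lemma~\ref{lem:transfer}(a) now gives
  $\reg_{E_0}(K_i)\leq(\mu^i+14\eps)P$. Using Lemma~\ref{lem:multi} for
  $K=K_{Q-i}$, we get
  \[
    \reg_{E_0}(K_{Q-i}\cup G_i)\leq\mu^i(\mu^{Q-i}+14\eps)P+4\eps P
    \leq(\mu^Q+18\eps)P.
  \]
  For large $k$ we have $Qw\geq(1-7\eps)k$, and so $\mu^Q\leq1/e+7\eps$. By
  Lemma~\ref{lem:rule}, the rule has level at most $\ell$ and ratio
  $1-1/e-30\eps$, and it remains to rescale $\eps$. The algorithm simply
  runs the process. It never needs to compute $E^*$ or $P$, which appear
  only in the analysis.
\end{proof}

\section{Summary}

We have shown that, among resolute rules with a constant approximation
ratio, the robustness levels of GreedyCC and GreedyPAV can be improved by
at most a constant factor. With sufficiently many ties, a constant level
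becomes possible. It allows ratios arbitrarily close to $1-1/e$ in
polynomial time, and to $3/4$ for CC and $7/8$ for PAV otherwise. Beyond
the latter values, the level has to grow linearly, at a rate that we have
determined.

We have not found the exact dependence on the ratio for resolute rules. For
CC, our lower bound is $\rho^2k/16$. Level $\lceil\rho k\rceil$ suffices,
as one can always elect the first $k-\lceil\rho k\rceil$ candidates and
fill the remaining seats optimally. We also do not know the best ratio of a
rule with ties whose level is exactly~$1$.

\appendix
\section{Proof of Theorem~\ref{thm:few}}

\begin{proof}
  A ratio cannot exceed $1$, so $\delta\leq1/5$. Let
  $d=\lceil1/\delta\rceil\leq2/\delta$ and
  $g=\lfloor\delta^3k/(17\ell)\rfloor$. If $g=0$, then the claim holds, so
  we assume that $g\geq1$. Let $p=d\lceil k/g\rceil\leq2dk/g$.

  Each $gp$-subset of $[N]$ defines an election: we cut it into $g$
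  consecutive segments of size $p$ and put a chain on each of them. The
  optimal score in this election is $dk$. The pattern of a committee is now
  the $g$-tuple of its patterns on the chains. We color the subset with the
  set of the patterns of the winning committees. By Ramsey's theorem, for
  large $N$ there is a set of size $g(p+1)$ whose $gp$-subsets all have the
  same color $\Pi$. We have $|\Pi|\leq T$. We cut this set into $g$
  consecutive segments of size $p+1$. For $S\subseteq[g]$, let $E_S$ be the
  election that uses the last $p$ elements of segment $i$ if $i\in S$, and
  the first $p$ elements otherwise.

  Consider a pattern from $\Pi$, and call a chain \emph{fragmented} if the
  pattern has at least $2\delta k/g$ runs on it. By~\eqref{eq:cover}, a
  committee with this pattern has at least $5\delta dk$ supporters. By
  Lemma~\ref{lem:chain}(a), at most $k+2\delta dk\leq3\delta dk$ of them
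  belong to chains that are not fragmented. Each chain has at most $2dk/g$
  voters, so at least $\delta g$ chains are fragmented. The number $r$ of
  runs on each of them satisfies
  \[
    r-1\geq34\ell/\delta^2-1\geq17d\ell/\delta-1\geq16d\ell/\delta.
  \]

  Fix a winner $W$ of $E_\emptyset$. Each election $E_S$ is within distance
  $2dg$ of $E_\emptyset$, so it has a winner $W_S$ with
  $|W\setminus W_S|\leq2dg\ell$. Suppose that $W_S$ and $W_{S'}$ have the
  same pattern. We have $|W_S\setminus W_{S'}|\leq4dg\ell$. By
  Lemma~\ref{lem:chain}(b), each fragmented chain on which $S$ and $S'$
  disagree contributes at least $16d\ell/\delta$ to this number. Hence $S$
  and $S'$ disagree on at most $\delta g/4$ fragmented chains, that is, on
  at most a quarter of them.

  By McDiarmid's inequality, a uniformly random $S$ is this close to a
  fixed $S'$ with probability at most $e^{-\delta g/8}$. So each pattern
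  arises for at most an $e^{-\delta g/8}$ fraction of the sets $S$, and
  $T\geq e^{\delta g/8}$. We conclude that
  \[
    \frac{\delta^3k}{17\ell}<g+1\leq\frac8\delta\,(1+\ln T),
  \]
  which gives the claimed bound.
\end{proof}

\end{document}
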